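# Learning Polytrees with Unknown Skeleton

Claude

*Autonomous unpublished manuscript*

## Abstract

Polytrees are the Bayesian networks whose undirected skeleton has no cycles. When each variable has at most one parent, the Chow–Liu algorithm learns them efficiently. With more parents, the known efficient learners need either the skeleton or a non-degeneracy assumption, and it has been open whether one can do without both. We show that one can. For every fixed $d$, a polytree distribution with $n$ variables, alphabet size $k$ and in-degree at most $d$ can be learned to Kullback–Leibler divergence $\varepsilon$ in polynomial time from $\widetilde O(nk^{d+1}/\varepsilon)$ samples. This sample size is optimal up to logarithmic factors, even among learners with unlimited running time. The output is a Bayesian network of in-degree at most $d$ that supports exact inference, although it need not be a polytree. The algorithm builds a maximum spanning tree under a multivariate measure of dependence, and then trades its edges for small groups of variables. Its analysis rests on an exchange property of hypertrees, which shows that a nearly lossless trade is always available.

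## 1 Introduction

Learning a Bayesian network from samples is a basic problem of unsupervised learning. Its statistical side is well understood when the in-degree is bounded, but the general procedures search over exponentially many graphs (Brustle et al., 2020). Trees are the main exception. The algorithm of Chow and Liu (1968) computes a maximum spanning tree under pairwise mutual information. It learns every tree-structured distribution from a number of samples nearly linear in the number of variables (Bhattacharyya et al., 2021; Daskalakis and Pan, 2021). Bhattacharyya et al. (2021, Section 2.4) ask for a polynomial-time algorithm for networks of larger bounded degree.

Polytrees are the first class beyond trees. They keep exact inference while allowing a variable to have several causes. Rebane and Pearl (1987) recover them from exact marginals under a non-degeneracy condition. Dasgupta (1999) shows that fitting a polytree to arbitrary data is NP-hard, even approximately. For data that do come from a polytree, Choo et al. (2024) give an efficient learner that is told the skeleton. They also give a condition on the mutual informations under which the Chow–Liu algorithm finds that skeleton.

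Methods for other classes need assumptions of their own. Learners for bounded treewidth assume strong connectivity (Narasimhan and Bilmes, 2004; Chechetka and Guestrin, 2007). The factor graph learner of Abbeel et al. (2006) assumes positivity and boundedly many factors per variable. This leaves the following problem: *can every polytree distribution of bounded in-degree be learned in polynomial time from samples alone?*

We answer it positively, with a nearly optimal number of samples. There are two obstacles. Pairwise statistics may say nothing about the skeleton. Moreover, many structures may fit almost equally well, so an early choice cannot be verified and may obstruct a later one. We handle the first obstacle by distributing the dependence within a group of variables over pairs. We handle the second by proving that earlier choices can always be repaired by changing a bounded number of groups. Table 1 places the result among earlier work.

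The paper contributes:

- an exchange property for hypertrees, a class of structures that covers all polytrees;
- a polynomial-time learner that needs no skeleton, ordering, faithfulness, positivity or bound on the out-degree;
- a sample bound for this learner, and a lower bound that matches it up to logarithmic factors.

The learner is proper for hypertrees. For polytrees it is improper: it keeps the in-degree bound and exact inference, but the skeleton of its output can contain small cliques.

| Year | Contribution | Reference |
|---|---|---|
| 1968 | Maximum likelihood trees | Chow and Liu |
| 1987 | Non-degenerate polytrees, from exact marginals | Rebane and Pearl |
| 1999 | Hardness of fitting polytrees to arbitrary data | Dasgupta |
| 2004 | Bounded treewidth, under strong connectivity | Narasimhan and Bilmes |
| 2021 | All trees, from nearly linearly many samples | Bhattacharyya et al.; Daskalakis and Pan |
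| 2024 | Bounded in-degree polytrees, known skeleton | Choo et al. |
| 2027 | Bounded in-degree polytrees, unknown skeleton | This paper |

*Table 1: Efficient learning of trees and polytrees.*

## 2 Scoring Structures

Let $V=\{1,\dots,n\}$, and let $(X_v)_{v\in V}$ have distribution $P$ on $\{1,\dots,k\}^n$, where $n,k\ge2$. We write $H(A)$ for the entropy of $X_A=(X_v)_{v\in A}$ and $D$ for the Kullback–Leibler divergence. Logarithms are natural. All proofs are in Appendix A.

### 2.1 Polytrees and Hypertrees

A *$d$-polytree* is an orientation of a forest in which every vertex has at most $d$ parents. A $d$-polytree distribution is a Bayesian network on such a graph.

Fix $r=d+1\ge2$. A *block* is a set of at least $2$ and at most $r$ vertices. A family $T$ of blocks in $U\subseteq V$ is a *hypertree on $U$* if its vertex–block incidence graph is a tree. Equivalently,

$$T\text{ connects }U\qquad\text{and}\qquad\sum_{g\in T}(|g|-1)=|U|-1. \tag{1}$$

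A distribution is *$T$-structured* if it is a product of nonnegative functions, one for each block of $T$.

A hypertree on $V$ defines a Bayesian network. Root the incidence tree at a vertex, and order $V$ so that ancestors come first. For each vertex $v$ other than the root, let $\mathrm{pa}(v)$ consist of the earlier vertices in the block directly above $v$. The root has no parents. This network has in-degree at most $d$, and the blocks form a junction tree of width at most $d$.

### 2.2 The Weight of a Hypertree

Let $h$ be a real function on the sets of at most $r$ vertices, with $h(\emptyset)=0$. For disjoint $A$ and $B$, put $h(A\mid B)=h(A\cup B)-h(B)$ and $I_h(A;B)=h(A)-h(A\mid B)$. For a partition $\mathcal P$ of a set $g$, and for a family $T$ of blocks, put

$$J_h(\mathcal P)=\sum_{C\in\mathcal P}h(C)-h(g),\qquad w_h(g)=\sum_{v\in g}h(v)-h(g),\qquad w_h(T)=\sum_{g\in T}w_h(g).$$

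Thus $w_H(g)$ is the total correlation of $X_g$. Telescoping within each block gives, for a hypertree $T$,

$$w_h(T)=\sum_v\big[h(v)-h(v\mid \mathrm{pa}(v))\big]. \tag{2}$$

The following standard facts reduce learning to finding a hypertree of large weight.

**Proposition 1.**

*i) Every $d$-polytree distribution is $T^*$-structured for some hypertree $T^*$ on $V$.*

*ii) Let $P$ be $T^*$-structured, and let $Q=\prod_vq_v(x_v\mid x_{\mathrm{pa}(v)})$ be a Bayesian network defined by a hypertree $T$. Then*

$$D(P\|Q)=w_H(T^*)-w_H(T)+\sum_v\mathbb E\,D\big(P(\cdot\mid X_{\mathrm{pa}(v)})\,\|\,q_v(\cdot\mid X_{\mathrm{pa}(v)})\big).$$

From here on, $P$ is $T^*$-structured for an unknown hypertree $T^*$.

Orienting a Chow–Liu tree does not solve the problem. Take $n\ge6$ bits in independent triples, each consisting of two fair bits and their parity. All pairwise mutual informations vanish, so every spanning tree has maximum weight. If the chosen tree has no edge inside a triple, every orientation of it incurs divergence at least $(n/3)\log2$.

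## 3 Structure Search

This section is deterministic. We do not assume that $h$ is close to $H$. We only ask that it nearly obey the data processing inequalities of $P$.

**Definition 1.** A triple $(A,B,C)$ of vertex sets is *admissible* if $A\cap(B\cup C)=\emptyset$, both $A\cup B$ and $A\cup C$ have at most $r$ elements, and $X_A$ is independent of $X_C$ given $X_B$. The function $h$ is *$\eta$-consistent* if every admissible triple satisfies

$$h(A\mid B)\le h(A\mid C)+\eta .$$

The entropy $H$ is $0$-consistent. We call $h$ *submodular* if it is submodular on the subsets of every block. True and empirical entropies are both submodular.

### 3.1 Strength of a Pair

**Definition 2.** The *strength* of a block $g$, and the strength of two distinct vertices $u,v$ within a set $U$, are

$$s(g)=\min_{\mathcal P}\frac{J_h(\mathcal P)}{|\mathcal P|-1},\qquad \kappa_U(u,v)=\max\{s(g): g\text{ is a block},\ u,v\in g\subseteq U\}.$$

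The minimum is over the partitions of $g$ into at least two parts.

For $h=H$, the quantity $s(g)$ is the multivariate mutual information used in info-clustering (Chan et al., 2016). The next lemma follows from that theory and from the principal partitions of Narayanan (1991). We include a direct proof.

**Lemma 1.** *If $h$ is submodular and $f$ is a block, the maximum weight of a spanning tree of $f$ under $\kappa_f$ equals $w_h(f)$.*

Since $\kappa_V\ge\kappa_f$, a maximum spanning tree of $V$ under $\kappa_V$ has weight at least $w_h(T^*)$. However, its edges get their strength from blocks that may overlap in cycles. It remains to collect this weight in a single hypertree.

### 3.2 Exchanging Blocks

Fix $f\in T^*$. Deleting the node $f$ from the incidence tree of $T^*$ leaves one component for each $a\in f$. Let $\pi:V\to f$ send each vertex to the element of $f$ in its component. Then $\pi$ fixes $f$ pointwise and is constant on every other block of $T^*$.

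The *pieces* of a set $g$ are the sets $g_a=g\cap\pi^{-1}(a)$ for $a\in\pi(g)$. Suppose that $g$ is a block, $g\cap f\subseteq R\subseteq g$, $|R|\ge2$, and $\pi$ is injective on $R$. Define

$$\mathrm{split}(g,R)=\{g_a:a\in\pi(R)\}\ \cup\ \{g_a\cup\{a\}:a\in\pi(g)\setminus\pi(R)\},$$

with singletons discarded. In the second family $a\notin g$, because $g\cap f\subseteq R$. Every set produced has at most $|g|$ elements.

The next lemma inserts $f$ into an arbitrary hypertree by splitting only a few blocks. Its proof adapts the classical determinant argument for the multiple exchange property of bases; see Greene (1973) for that property.

**Lemma 2.** *Let $T$ be a hypertree on $V$ and let $f\in T^*$. There are a subfamily $G\subseteq T$ and sets $R_g$ as above, one for each $g\in G$, such that:*

*i) the sets $\pi(R_g)$, $g\in G$, form a hypertree on $f$, so $|G|\le|f|-1$;*

*ii) $G$ contains every block of $T$ with at least two vertices in $f$, and no block on which $\pi$ is constant;*

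*iii) $T'=(T\setminus G)\cup\{f\}\cup\bigcup_{g\in G}\mathrm{split}(g,R_g)$ is a hypertree on $V$.*

The weight removed by this exchange is bounded by weight inside $f$.

**Lemma 3.** *If $h$ is $\eta$-consistent, then:*

*i) $\kappa_V(u,v)\le\kappa_f(\pi(u),\pi(v))+r\eta$ whenever $\pi(u)\ne\pi(v)$;*

*ii) $w_h(g)\le w_h(\mathrm{split}(g,R))+w_h(\pi(R))+r\eta$ for all $g$ and $R$ as above.*

Inserting the blocks of $T^*$ one after another shows that $T^*$ is nearly optimal. This does not require submodularity, which will matter in Section 4.

**Theorem 1.** *If $h$ is $\eta$-consistent, every hypertree $T$ on $V$ satisfies*

$$w_h(T)\le w_h(T^*)+(r+1)(n-1)\eta .$$

### 3.3 The Algorithm

The algorithm maintains a hypertree with two kinds of blocks. A *provisional* block is a pair $\{u,v\}$, and its value is $\kappa_V(u,v)$. An *ordinary* block $g$ has value $w_h(g)$. The value of the hypertree is the sum of the values of its blocks.

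A *move* at a provisional block $x$ has three steps:

1. Remove $x$ and at most $r-2$ other blocks.
2. Insert an arbitrary block $f$.
3. Partition each removed ordinary block. Insert each part, either unchanged or with one vertex of $f$ added, and discard singletons.

All inserted blocks are ordinary. A move is *legal* if its result is a hypertree on $V$.

> **Algorithm 1.** Start with a maximum spanning tree of $V$ under $\kappa_V$, with all edges provisional. While a provisional block remains, pick any one and perform a legal move at it that gives the largest value. Return the resulting hypertree $\widehat T$.

**Theorem 2.** *If $h$ is submodular and $\eta$-consistent, Algorithm 1 always has a legal move, stops after at most $n-1$ moves, and returns a hypertree with*

$$w_h(\widehat T)\ge w_h(T^*)-r(r-1)(n-1)\eta .$$

The proof finds a good move from every state. No assumption is made that earlier moves agree with $T^*$.

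**Corollary 1.**

*i) If $h=H$, then $P$ is $\widehat T$-structured.*

*ii) If $d=1$ and $h$ is the empirical entropy, then $\widehat T$ is a Chow–Liu tree.*

An example shows why ordinary blocks must remain open to revision. Let $S,Y,Z$ be independent fair bits, and put

$$X_1=(S,Y),\qquad X_2=(S,Z),\qquad X_3=S,\qquad X_4=Y\oplus Z.$$

This is a Bayesian network on the polytree $3\leftarrow1\to2\leftarrow4$. Measured in bits, its total correlation is $3$, and every pair except $\{3,4\}$ has strength $1$. The algorithm may start from $\{1,3\},\{2,3\},\{1,4\}$ and make the first two pairs ordinary at no loss. The only block that captures the dependence on $X_4$ is $\{1,2,4\}$, which now closes a cycle. The last move can remove both $\{1,4\}$ and $\{2,3\}$ and insert $\{1,2,4\}$, which restores the value $3$.

**Computational complexity:** The cost is dominated by the enumeration of moves.

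**Proposition 2.** *Given the values of $h$, Algorithm 1 takes $n^{2r}\,r^{O(r^2)}$ arithmetic operations.*

An exponent linear in $d$ is to be expected. A noisy parity of $d$ out of $n-1$ fair bits defines a $d$-polytree distribution, and the known algorithms for finding such a parity take time $n^{\Omega(d)}$ (Valiant, 2015).

## 4 Finite Number of Samples

Suppose that we observe $N\ge2$ independent samples from $P$. Let $\widehat P$ be their empirical distribution and $\widehat H$ its entropy function. For disjoint sets $A$ and $C$, define the smoothed conditional distribution and its error by

$$\widehat q_{A|C}=\Big(1-\frac1N\Big)\widehat P_{A|C}+\frac1{Nk^{|A|}},\qquad \Delta(A\mid C)=\mathbb E_{X_C}D\big(P_{A|C}(\cdot\mid X_C)\,\|\,\widehat q_{A|C}(\cdot\mid X_C)\big).$$

Here $\widehat P_{A|C}$ is uniform at unseen values of $X_C$. The learner runs Algorithm 1 with $h=\widehat H$ and returns

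$$\widehat Q=\prod_v\widehat q_{v|\mathrm{pa}(v)},$$

with the parent sets defined by $\widehat T$.

### 4.1 Upper Bound

An individual empirical entropy fluctuates on the scale $N^{-1/2}$. The differences in Definition 1 satisfy a much better one-sided bound. For $\delta\in(0,1)$, put

$$\eta=\frac2N\Big(k^r\log(N+1)+3r\log(n+1)+\log\frac e\delta\Big),\qquad c=\frac1{2+\log(Nk^r)}. \tag{3}$$

The next lemma uses the standard likelihood argument based on the Hellinger affinity (Barron and Cover, 1991; Birgé and Massart, 1998). Bhattacharyya et al. (2021) exploit a similar cancellation between empirical informations for trees.

**Lemma 4.** *With probability at least $1-\delta$, every admissible triple satisfies*

$$\widehat H(A\mid C)-\widehat H(A\mid B)\ \ge\ c\,\big[H(A\mid C)-H(A\mid B)+\Delta(A\mid C)\big]-\eta .$$

On this event, both $\widehat H$ and $\widehat H-cH$ are $\eta$-consistent. Applying Theorem 2 to the first function and Theorem 1 to the second gives the main result.

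**Theorem 3.** *Let $P$ be structured according to any hypertree with blocks of size at most $r$. With probability at least $1-\delta$,*

$$D(P\|\widehat Q)\le(r^2+2)\,\frac{n\eta}{c},$$

*where $\eta$ and $c$ are given by Eq. (3).*

**Corollary 2.** *Let $\varepsilon,\delta\in(0,1)$. Every $d$-polytree distribution can be learned to divergence $\varepsilon$, with probability at least $1-\delta$, from $\widetilde O(nk^{d+1}/\varepsilon)$ samples. For fixed $d$, the running time is polynomial in $n$, $k$, $1/\varepsilon$ and $\log(1/\delta)$.*

The notation $\widetilde O$ hides a fixed power of $\log\big(nk^{d+1}/(\varepsilon\delta)\big)$.

### 4.2 Lower Bound

An application of the method of Assouad (1983) shows that this sample size is nearly optimal. The bound holds even if the learner is told the graph.

**Theorem 4.** *Let $m=\lfloor n/(d+1)\rfloor\ge1$, $0<\varepsilon\le m/100$ and $N\le mk^{d+1}/(300\varepsilon)$. For every learner that maps $N$ samples to a distribution $Q$, there is a $d$-polytree distribution $P$ such that $D(P\|Q)>\varepsilon$ with probability at least $1/7$.*

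Thus neither knowledge of the graph nor unlimited computation can save more than logarithmic factors.

## 5 Conclusion

We showed that polytree distributions of bounded in-degree are learnable in polynomial time from samples alone, at the optimal sample size up to logarithmic factors. The result holds for all hypertree-structured distributions with blocks of bounded size. We have not shown that the output can be required to be a $d$-polytree itself. That question remains open, as does efficient learning of general Bayesian networks of bounded in-degree.

## Appendix A. Theorem Proofs

We use one standard fact (Lauritzen, 1996, Proposition 3.8). If $P$ is $T^*$-structured and a vertex set $B$ separates $A$ from $C$ in the incidence tree of $T^*$, then $X_A$ is independent of $X_C$ given $X_B$. No positivity is needed.

### Proof of Proposition 1

*i)* For each vertex that has parents, form the block consisting of that vertex and its parents. These blocks have the same connected components as the skeleton, and $\sum_g(|g|-1)$ is the number of arcs. Join the components by the minimum number of additional pairs, each carrying the constant factor $1$. Then Eq. (1) holds. The marginal of a vertex without parents can be absorbed into any block containing it.

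*ii)* In the order defined by $T^*$, the parents of $v$ separate it from the other earlier vertices. The chain rule and Eq. (2) therefore give $H(V)=\sum_vH(v)-w_H(T^*)$. With the parent sets of $T$,

$$D(P\|Q)=-H(V)+\sum_vH(v\mid\mathrm{pa}(v))+\sum_v\mathbb E\,D\big(P(\cdot\mid X_{\mathrm{pa}(v)})\,\|\,q_v(\cdot\mid X_{\mathrm{pa}(v)})\big).$$

Applying Eq. (2) to $T$ finishes the proof. ∎

### Proof of Lemma 1

By submodularity, $I_h(A;B)$ is nonnegative and nondecreasing in each argument. We also have

$$J_h(\{C_1,\dots,C_m\})=\sum_{j=2}^mI_h(C_j;C_1\cup\dots\cup C_{j-1}). \tag{4}$$

Hence $J_h$ is nonnegative and does not increase when the parts are replaced by subsets.

For $\gamma\ge0$, define

$$F(\gamma)=\min_{\mathcal P}\Big[\sum_{C\in\mathcal P}h(C)+\gamma\,(|f|-|\mathcal P|)\Big],$$

where $\mathcal P$ ranges over all partitions of $f$. This function is continuous and piecewise linear. It equals $h(f)$ at $0$, and it equals $\sum_{v\in f}h(v)$ for large $\gamma$. If $\mathcal P_\gamma$ is a minimizer, then $F'(\gamma)=|f|-|\mathcal P_\gamma|$ at all but finitely many points. Therefore

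$$w_h(f)=\int_0^\infty(|f|-|\mathcal P_\gamma|)\,d\gamma . \tag{5}$$

Fix $\gamma$ different from all the strengths $s(e)$ of blocks $e\subseteq f$. We claim that the parts of $\mathcal P_\gamma$ are the components of the graph with edges $\{uv:\kappa_f(u,v)>\gamma\}$.

Let $C$ be a part with at least two vertices. Refining it by a partition $\mathcal Q$ changes the objective by $J_h(\mathcal Q)-\gamma(|\mathcal Q|-1)$, which must be nonnegative. Thus $s(C)>\gamma$, and $C$ is connected in the graph.

Conversely, suppose that a block $e\subseteq f$ with $s(e)>\gamma$ meets exactly the parts $C_1,\dots,C_m$, where $m\ge2$. Then

$$J_h(\{C_1,\dots,C_m\})\ge J_h(\{C_1\cap e,\dots,C_m\cap e\})>\gamma(m-1).$$

Merging these parts would lower the objective, which is impossible. This proves the claim.

By Kruskal's algorithm, a maximum spanning tree has exactly $|f|-|\mathcal P_\gamma|$ edges of weight above $\gamma$. Its weight is therefore the integral in Eq. (5). ∎

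### Proof of Lemma 2

**Choice of the sets $R_g$.** Write $\mathbb R_0^U$ for the vectors indexed by $U$ whose entries sum to zero. Let $Z=\bigoplus_{g\in T}\mathbb R_0^g$, and define

$$\partial:Z\to\mathbb R_0^V,\qquad(\partial z)_v=\sum_{g\ni v}z_{g,v}.$$

The map $\partial$ is onto because $T$ connects $V$. Since $\dim Z=n-1$ by Eq. (1), it is bijective. Let $\pi_*:\mathbb R_0^V\to\mathbb R_0^f$ sum the entries over each fiber of $\pi$. Consider

$$\Phi:Z\to\mathbb R^{V\setminus f}\times\mathbb R_0^f,\qquad\Phi(z)=\big(((\partial z)_v)_{v\notin f},\ \pi_*\partial z\big).$$

If $\Phi(z)=0$, then $\partial z$ is supported on $f$, where it agrees with $\pi_*\partial z=0$. Hence $z=0$. Both spaces have dimension $n-1$, so $\Phi$ has nonzero determinant in any bases.

The row of $\Phi$ indexed by $v\notin f$ is the sum of the functionals $z\mapsto z_{g,v}$ over $g\ni v$. Expand the determinant linearly in each of these rows. At least one term is nonzero. Thus we can choose a block $\sigma(v)\ni v$ for every $v\notin f$ so that

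$$\Phi_\sigma(z)=\big((z_{\sigma(v),v})_{v\notin f},\ \pi_*\partial z\big)$$

is bijective. For every $g\in T$, put

$$R_g=g\setminus\{v\notin f:\sigma(v)=g\},$$

and let $G=\{g\in T:|R_g|\ge2\}$. Clearly $g\cap f\subseteq R_g$. Each $R_g$ is nonempty: otherwise all the functionals $z_{g,v}$, $v\in g$, would be rows of $\Phi_\sigma$, and they sum to zero.

**Parts i) and ii).** The common kernel of the first $n-|f|$ rows of $\Phi_\sigma$ is $\bigoplus_{g\in G}\mathbb R_0^{R_g}$. The map $\pi_*\partial$ sends this space bijectively onto $\mathbb R_0^f$. Injectivity shows that $\pi$ is injective on each $R_g$. Surjectivity shows that the sets $\pi(R_g)$ connect $f$. Comparing dimensions gives

$$\sum_{g\in G}(|R_g|-1)=|f|-1.$$

By Eq. (1), this proves i). Part ii) follows from $g\cap f\subseteq R_g$ and the injectivity of $\pi$ on $R_g$.

**Part iii).** Give each block of $T'$ other than $f$ an *anchor*, as follows.

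- For $g\in T\setminus G$, the anchor is the single element of $R_g$.
- For a piece $g_a$ with $a\in\pi(R_g)$, it is the single element of $R_g\cap g_a$.
- For an extended piece $g_a\cup\{a\}$, it is $a$.

The non-anchor elements of the blocks that come from $g$ are exactly the elements of $g\setminus R_g$. Thus every $v\notin f$ is a non-anchor element of exactly one block, and no element of $f$ is. It follows that

$$\sum_{e\in T'}(|e|-1)=(n-|f|)+(|f|-1)=n-1 .$$

To check connectivity, start at any $v\notin f$ and pass to the anchor $u$ of the block in which $v$ is a non-anchor element. If $u\notin f$, then $u\in R_{\sigma(v)}$, so $u\ne v$ and $\sigma(u)\ne\sigma(v)$. Repeat from $u$. As long as we stay outside $f$, the sequence $v,\sigma(v),u,\sigma(u),\dots$ is a non-backtracking walk in the incidence tree of $T$. Such a walk is finite, so we reach $f$. Hence $T'$ connects $V$, and Eq. (1) applies. ∎

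### Proof of Lemma 3

For $a\in f$, the variables in $\pi^{-1}(a)$ are independent of all the others given $X_a$. Let $p\subseteq\pi^{-1}(a)$ be nonempty. Let $A$ and $E$ be disjoint sets outside $\pi^{-1}(a)$, with $|A\cup E\cup p|\le r$. Then $(A,E\cup\{a\},E\cup p)$ is admissible, so

$$I_h(A;E\cup p)\le I_h(A;E\cup\{a\})+\eta . \tag{6}$$

If $A\ne\emptyset$ and $a\notin p$, then $(p,\{a\},A)$ is also admissible, so

$$I_h(p;A)\le I_h(p;\{a\})+\eta . \tag{7}$$

Now let $|g|\le r$, and let $\mathcal P$ be a partition of $g$ whose parts are unions of pieces. Replace the pieces $g_a$ by the vertices $a$, one at a time. At each step, let $E\cup g_a$ be the affected part and let $A$ be the union of the other parts. The current value of $J_h$ is $I_h(A;E\cup g_a)$ plus a term that depends only on the other parts. The underlying set never grows in size, so Eq. (6) applies at every step. We obtain

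$$J_h(\mathcal P)\le J_h(\pi(\mathcal P))+|\pi(g)|\,\eta . \tag{8}$$

*i)* Choose a block $g\ni u,v$ with $s(g)=\kappa_V(u,v)$. Choose a partition of $\pi(g)$ that attains $s(\pi(g))$. Its preimage in $g$ has the same number of parts. By Eq. (8),

$$s(g)\le s(\pi(g))+r\eta\le\kappa_f(\pi(u),\pi(v))+r\eta .$$

*ii)* List the pieces of $g$, starting with those indexed by $\pi(R)$. Let $A_a$ be the union of the pieces listed before $g_a$. The identity in Eq. (4), which holds for every $h$, gives

$$w_h(g)=\sum_{a\in\pi(g)}w_h(g_a)+J_h(\{g_a:a\in\pi(R)\})+\sum_{a\in\pi(g)\setminus\pi(R)}I_h(g_a;A_a).$$

By Eq. (8), the middle term is at most $w_h(\pi(R))+|R|\eta$. By Eq. (7), each term of the last sum is at most $I_h(g_a;\{a\})+\eta$. For those indices,

$$w_h(g_a)+I_h(g_a;\{a\})=w_h(g_a\cup\{a\}).$$

Singletons have weight zero, and the errors total $|\pi(g)|\eta\le r\eta$. ∎

### Proof of Theorem 1

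Let $L$ be a hypertree on a block $f$. In the order defined by $L$, let $B_v$ be the set of vertices of $f$ before $v$. The triple $(\{v\},B_v,\mathrm{pa}(v))$ is admissible because $\mathrm{pa}(v)\subseteq B_v$. Both sets are empty at the root. Eq. (2) therefore gives

$$w_h(L)\le\sum_{v\in f}\big[h(v)-h(v\mid B_v)\big]+(|f|-1)\eta=w_h(f)+(|f|-1)\eta . \tag{9}$$

Apply Lemma 2 to $T$ and a block $f\in T^*$. By Lemma 3 ii), and by Eq. (9) with $L=\{\pi(R_g):g\in G\}$,

$$w_h(T')\ge w_h(T)-(r+1)(|f|-1)\eta .$$

Repeat this for every $f\in T^*$. A block of $T^*$ inserted earlier is never split, because $\pi$ is constant on it. The final hypertree contains $T^*$, and so equals $T^*$ by Eq. (1). The losses sum to at most $(r+1)(n-1)\eta$. ∎

### Proof of Theorem 2

**Initial value.** For each $f\in T^*$, take a maximum spanning tree of $f$ under $\kappa_f$. The union of these trees is a spanning tree of $V$. By Lemma 1 and $\kappa_V\ge\kappa_f$, its weight under $\kappa_V$ is at least $w_h(T^*)$. The initial value is at least as large.

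**A legal move.** Let $T$ be any current hypertree, and let $x=\{u,v\}$ be any provisional block. Removing $x$ leaves two components, one containing $u$ and the other $v$. Follow the path from $u$ to $v$ in the incidence tree of $T^*$. Some block $f$ on this path is entered at a vertex $a$ and left at a vertex $b$ that lie in different components of $T\setminus\{x\}$. For this $f$, we have $\pi(u)=a$ and $\pi(v)=b$.

Put $y=\{a,b\}$. Then $(T\setminus\{x\})\cup\{y\}$ is a hypertree. Apply Lemma 2 to it and to $f$, obtaining $G$ and $T'$. By part ii) of that lemma, $y\in G$.

Any pair in $G$ splits into singletons and disappears. Thus $T'$ arises from $T$ by removing $x$ and the at most $r-2$ blocks of $G\setminus\{y\}$, inserting $f$, and inserting the splits of the removed ordinary blocks. This is a legal move at $x$.

**Loss of the move.** Assign a charge to each block of the hypertree $L=\{\pi(R_g):g\in G\}$ on $f$.

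- If $g=y$ or $g$ is provisional, then $\pi(R_g)$ is a pair. Its charge is its weight under $\kappa_f$.
- Otherwise its charge is $w_h(\pi(R_g))$.

Apply Lemma 3 i) to $x$ and the other removed provisional blocks, and Lemma 3 ii) to the removed ordinary blocks. The total removed value is then at most

$$(\text{weight of the inserted splits})+(\text{total charge})+|G|\,r\eta .$$

We claim that the total charge is at most $w_h(f)$. Replace each block $e\in L$ of the second kind by a maximum spanning tree of $e$ under $\kappa_e$. By Lemma 1 and $\kappa_f\ge\kappa_e$, this tree has $\kappa_f$-weight at least $w_h(e)$. Since $L$ is a hypertree, these trees and the pairs of the first kind together form a spanning tree of $f$. Its $\kappa_f$-weight is at least the total charge. By Lemma 1 again, it is at most $w_h(f)$, which proves the claim.

The move inserts $f$ with value $w_h(f)$. It therefore loses at most $|G|\,r\eta\le r(r-1)\eta$.

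**Conclusion.** The move chosen by the algorithm is at least as good as this one. Every move removes a provisional block and creates none, so there are at most $n-1$ moves. At the end all blocks are ordinary, and the value is $w_h(\widehat T)$. ∎

### Proof of Corollary 1

*i)* Theorem 2 with $\eta=0$ gives $w_H(\widehat T)\ge w_H(T^*)$. Apply Proposition 1 ii) to $\widehat T$, with the true conditional distributions. This gives $D(P\|Q)\le0$, so $P=Q$.

*ii)* For $r=2$, both kinds of block are pairs valued by their empirical mutual information. The initial tree has maximum weight. Reinserting $x$ as an ordinary block is always legal, so the value never decreases. ∎

### Proof of Proposition 2

All strengths can be computed in $n^rr^{O(r)}$ operations by enumerating blocks and their partitions. In each of at most $n-1$ rounds, there are at most $n^r$ choices of $f$ and at most $n^{r-2}$ choices of the other removed blocks. Each removed ordinary block can be partitioned and extended in at most $(r(r+1))^r$ ways. Checking Eq. (1) and evaluating one move takes $O(n+r^3)$ operations. ∎

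### Proof of Lemma 4

There are at most $(n+1)^{3r}$ admissible triples. Fix one, and write $p=P_{A|B}$. By admissibility, $p(\cdot\mid X_B)$ is the conditional law of $X_A$ given $(X_B,X_C)$. For a fixed conditional distribution $q$ of $X_A$ given $X_C$, put

$$\rho(q)=\mathbb E\sum_x\Big(\sqrt{p(x\mid X_B)}-\sqrt{q(x\mid X_C)}\Big)^2 .$$

Then

$$\mathbb E\sqrt{\frac{q(X_A\mid X_C)}{p(X_A\mid X_B)}}=1-\frac{\rho(q)}2\le e^{-\rho(q)/2}.$$

Multiply over the samples $X^1,\dots,X^N$ and apply Markov's inequality. With probability at least $1-e^{-t}$,

$$\frac1N\sum_{i=1}^N\log\frac{p(X_A^i\mid X_B^i)}{q(X_A^i\mid X_C^i)}\ge\rho(q)-\frac{2t}N . \tag{10}$$

The distribution $\widehat q=\widehat q_{A|C}$ is determined by at most $k^r$ counts. It therefore lies in a fixed set of size at most $(N+1)^{k^r}$. Take

$$t=k^r\log(N+1)+3r\log(n+1)+\log(1/\delta).$$

By a union bound, with probability at least $1-\delta$, Eq. (10) holds with $q=\widehat q$ for every admissible triple.

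Empirical conditional distributions maximize the likelihood, and $\widehat q\ge(1-1/N)\widehat P_{A|C}$. Hence

$$\frac1N\sum_i\log p(X_A^i\mid X_B^i)\le-\widehat H(A\mid B),\qquad-\frac1N\sum_i\log\widehat q(X_A^i\mid X_C^i)\le\widehat H(A\mid C)+\frac2N .$$

Since $\eta=(2t+2)/N$, we obtain

$$\widehat H(A\mid C)-\widehat H(A\mid B)\ge\rho(\widehat q)-\eta . \tag{11}$$

Next, every $y\ge0$ satisfies

$$2y^2\log y-y^2+1\le\big(2+2\log\max\{y,1\}\big)(y-1)^2 .$$

Indeed, the right side minus the left side vanishes at $y=1$ together with its first derivative. Its second derivative is $-4\log y\ge0$ on $(0,1)$, and it is $6-4/y-2/y^2\ge0$ on $(1,\infty)$.

Apply this with $y^2=p/\widehat q\le Nk^r$. Multiply by $\widehat q$, sum over $x$, and average over $(X_B,X_C)$. The result is

$$\frac{\rho(\widehat q)}c\ge\mathbb E\,D\big(p(\cdot\mid X_B)\,\|\,\widehat q(\cdot\mid X_C)\big)=H(A\mid C)-H(A\mid B)+\Delta(A\mid C).$$

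Combining this with Eq. (11) proves the lemma. ∎

### Proof of Theorem 3

Work on the event of Lemma 4. For admissible triples, $H(A\mid C)\ge H(A\mid B)$ and $\Delta(A\mid C)\ge0$. Thus both $\widehat H$ and $h'=\widehat H-cH$ are $\eta$-consistent. The function $\widehat H$ is also submodular.

The weight $w_h$ is linear in $h$. By Theorem 2 for $\widehat H$ and Theorem 1 for $h'$,

$$\begin{aligned}c\,\big[w_H(T^*)-w_H(\widehat T)\big]&=\big[w_{\widehat H}(T^*)-w_{\widehat H}(\widehat T)\big]+\big[w_{h'}(\widehat T)-w_{h'}(T^*)\big]\\&\le\big[r(r-1)+(r+1)\big](n-1)\eta\\&=(r^2+1)(n-1)\eta .\end{aligned}$$

Taking $A=\{v\}$ and $B=C=\mathrm{pa}(v)$ in Lemma 4 gives $\Delta(v\mid\mathrm{pa}(v))\le\eta/c$. The lemma holds for all triples at once, so the parent sets may depend on the data. Proposition 1 ii) now gives the bound. ∎

### Proof of Corollary 2

Apply Proposition 1 i) and Theorem 3 with $r=d+1$, and note that $r\le\log_2k^r$. The learner needs the empirical counts of $O(n^r)$ vertex sets and outputs $n$ tables with at most $k^r$ entries each. Proposition 2 bounds the remaining work. ∎

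### Proof of Theorem 4

Put $\alpha^2=25\varepsilon/m\le1/4$. Form $m$ independent groups, each with $d$ independent uniform parents and one child. Any remaining variables are independent and uniform.

For each group $i$, parent configuration $u$ and index $j\le\lfloor k/2\rfloor$, draw an independent uniform sign $\theta_{iuj}$. Given $u$, the child in group $i$ takes the values $2j-1$ and $2j$ with probabilities $(1+\alpha\theta_{iuj})/k$ and $(1-\alpha\theta_{iuj})/k$. If $k$ is odd, its last value has probability $1/k$. This defines a $d$-polytree distribution $P_\theta$. The number of signs is

$$M=mk^d\lfloor k/2\rfloor\ge mk^r/3 .$$

If two sign vectors differ in one entry, the divergence between their distributions is

$$\frac2{k^r}\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{6\alpha^2}{k^r}.$$

By assumption, $N\le k^r/(12\alpha^2)$. Pinsker's inequality then bounds the total variation distance between the two laws of the sample by $1/2$. Every guess of a given sign therefore errs with probability at least $1/4$.

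We use the learner's output $Q$ to guess $\theta_{iuj}$. Draw fresh values of groups $1,\dots,i-1$ from $P_\theta$; their law does not depend on the signs of group $i$. Condition $Q$ on these values and on the parent configuration $u$. Guess $+1$ if the child's value $2j-1$ is at least as likely as $2j$, or if the conditional distribution is undefined. Otherwise guess $-1$.

Let $L\in[0,M]$ be the number of wrong guesses, averaged over the fresh draws only. Then $\mathbb EL\ge M/4$, so $L\ge M/8$ with probability at least $1/7$.

Now apply the chain rule to $D(P_\theta\|Q)$. Reveal the groups in order. Within each group, reveal the parents, then the pair containing the child's value, and then that value. Each $(u,j)$ occurs with probability $2/k^r$. A wrong guess means that the last conditional probability is off by at least $\alpha/2$. By Pinsker's inequality, this costs divergence at least $\alpha^2/2$. All other terms are nonnegative, so

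$$D(P_\theta\|Q)\ge\frac{\alpha^2L}{k^r}.$$

With probability at least $1/7$, the right side is at least $m\alpha^2/24>\varepsilon$. This holds for random $\theta$, and hence for some fixed $\theta$. ∎
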